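# From classification to clustering for Gaussian functional data with arbitrary overlap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that, for data from a known number $K$ of Gaussian populations, unlabelled observations can replace labelled ones at a cost that does not depend on dimension, even when the classification error is far from zero. Suppose that $K=2$, or that the proportions are equal, or that they are bounded below and $n$ labelled observations tell each pair of populations apart by a fixed margin over chance. Then the error rate attainable by classification with $n$ labelled observations is attained, up to an additive $\delta$, by clustering $Cn\delta^{-C}$ unlabelled ones. Here $C$ depends only on $K$ and, in the third case, on the lower bound and the margin. This holds in any separable Hilbert space, for Bayes risks under every prior and for minimax risks over compact classes. In finite dimension, with nonsingular covariances, any given classifier is matched at all parameter values simultaneously. The mixture itself need not be estimable. Without one of the three conditions the conclusion can fail, but $O(\delta^{-2})$ labels restore it. The exponent of $\delta$ must grow with $K$. Our results concern sample size, not computing time.

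**Keywords:** frame function, Gaussian mixture, identifiability, minimax risk, unlabelled data.

## 1 Introduction

We consider the problem of clustering curves that come from $K$ populations, and ask how much harder it is than classifying them with the help of a labelled training sample. Delaigle and Hall (2012) discovered that functional data can often be classified with vanishing error. Delaigle, Hall and Pham (2019) carried this phenomenon over to clustering. They showed that, when two populations are at infinite Mahalanobis distance, the population $k$-means criterion separates them along a suitable sequence of projections. These projections depend on the unknown means and covariance, and in practice are sought by an iterative search.

Their work raises a general question: can whatever is achieved with labels be achieved without them, from a comparable number of curves? The question is most delicate when the populations overlap. There is then no gap between clusters to look for, and a good partition need not be tight. Nor can we rely on fitting the mixture, since a useful classifier can be learnt long before the covariance operators can be estimated accurately enough.

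We give a positive answer for Gaussian populations. For two populations with arbitrary means, covariances and proportions, clustering $N$ curves is as accurate as classification based on $n$ labelled curves, up to an additive term $C(n/N)^c$, where $C$ and $c$ are absolute constants. This is true of Bayes risks and of minimax risks over compact classes. For a classifier that uses any finite number of projections, with nonsingular covariances, it is true at each parameter value. The result extends to $K$ populations that have equal proportions or are distinguishable in a weak sense. For general $K$ and arbitrary proportions, a number of labels independent of $n$ suffices. The proofs rest on an identifiability result that applies to two mixtures even when they are far apart in total variation.

## 2 Methodology for clustering

### 2.1 Model and existing approaches

Let $\mathcal H$ be a separable Hilbert space, such as $L_2(\mathcal I)$ or $\mathbb R^d$, and let $K\ge2$ be known. The pairs $(X_i,Y_i)$ are independent with distribution $\theta$. The label $Y_i$ equals $k\in\{1,\ldots,K\}$ with probability $\rho_k>0$, and given $Y_i=k$ the curve $X_i$ has a Gaussian distribution $P_k$. We write $P_\theta=\sum_k\rho_kP_k$, and $\Theta$ for the set of all such $\theta$, with the topology of weak convergence. Throughout, $C$ and $c$ denote generic positive constants that depend only on $K$.

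A classifier $\mathcal C$ predicts the label $Y_0$ of a new curve $X_0$ from $n$ labelled curves. Its error probability is $R_n(\mathcal C,\theta)$. A clustering algorithm $\mathcal A$ sees only $X_1,\ldots,X_N$ and returns $\hat Y_1,\ldots,\hat Y_N$. Its risk is
$$
R_N^\circ(\mathcal A,\theta)=E_\theta\min_\sigma\frac1N\sum_{i=1}^N I\{\sigma(\hat Y_i)\ne Y_i\},\tag{2.1}
$$
where $\sigma$ ranges over permutations. Procedures may be randomised.

For Gaussian processes, perfect classification is explained by mutual singularity; see Berrendero et al. (2018) and Cuesta-Albertos and Dutta (2016). In $\mathbb R^d$, precise clustering bounds are known under separation conditions that make the error small. See Ndaoud (2022) for spherical populations, Davis et al. (2021) for a common unknown covariance, Cai et al. (2019) for a sparse discriminant direction, and Chen and Zhang (2021) and Huang and Gu (2025) for unequal covariances. Without separation, supervised and unsupervised rates have been compared for two spherical populations (Tifrea et al., 2023). Each of these analyses is tied to its model.

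The classical general approach is to estimate the mixture and then name its components (Castelli and Cover, 1995). Gaussian mixtures that are close in total variation have close components, after merging near duplicates; see Liu and Moitra (2020) and Bakshi et al. (2020, Theorem 9.1). However, estimation in total variation requires about $d^2$ observations (Ashtiani et al., 2020), whatever the difficulty of classification. Closer in spirit to our work, Balasubramanian et al. (2011) estimate the risk of a linear classifier without labels, for known proportions, by fitting a univariate normal mixture to its scores. That device needs Gaussian scores. We know of no earlier comparison that covers arbitrary classifiers and overlapping populations.

### 2.2 Clustering with imputed labels

Fix a prior on $\Theta$ and integers $n\ge1$ and $N\ge128n$. Expectations without a subscript include the prior. Put
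$$
L=\lfloor\{N/(4n)\}^{1/5}\rfloor,\qquad M=2nL^3,\qquad \omega=1/\lceil L^{1/(8K)}\rceil .
$$
We use integers $a\in[nL,nL+L)$ and $b\in[M,M+LM)$, which depend only on the prior, $n$ and $N$, and are specified in Lemma 3. Note that $b+M\le4nL^4\le N/L$.

Write $X^b=(X_1,\ldots,X_b)$, $Y^a=(Y_1,\ldots,Y_a)$ and $\mathcal X=X^{b+M}$. Fix a Borel version of the probability vector $\pi(x)=\pi(x;X^b,Y^a)$ with components
$$
\pi_k(x)=P(Y_0=k\mid X_0=x,X^b,Y^a).\tag{2.2}
$$
Since $a\ge n$, the rule that maximises $\pi_k(x)$ is, on average, at least as good as any classifier trained on $n$ labelled curves. It depends on the unobserved $Y^a$, so we proceed as follows.

1. Draw $Y'^a$ from the posterior distribution of $Y^a$ given $\mathcal X$.
2. Compute $\pi(x;X^b,Y'^a)$ and round each component up to the grid $\{\omega,2\omega,\ldots,1\}$. Call the result $\hat\pi(x)$.
3. Put $\hat Y_i=\varphi\{\hat\pi(X_i)\}$. Here $\varphi$ is the map from grid vectors to labels that minimises the posterior mean, given $(\mathcal X,Y'^a)$, of the error of $\varphi\circ\hat\pi$ under $\theta$ after the best permutation.

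## 3 Theoretical properties

In section 3.1 we show that the imputed labels are nearly as informative as the true ones. In section 3.2 we deduce bounds on the clustering risk and remove the prior. Section 3.3 gives lower bounds. Proofs are in the appendix.

### 3.1 Recovering the class probabilities at (2.2)

Let $\mathcal W$ be the set of nonnegative $K\times K$ matrices whose columns sum to one. These matrices permute, merge or split labels.

**Theorem 1.** *For every prior on $\Theta$ and all $N\ge128n$,*
$$
E\min_{W\in\mathcal W}\int\|\pi(x)-W\hat\pi(x)\|_1\,P_\theta(dx)\le C(n/N)^c.\tag{3.1}
$$

The reason is as follows. The labels $Y^a$ have entropy at most $a\log K$. Once many more than $a$ curves have been seen, these labels therefore hardly affect the predictive distribution of five new unlabelled curves. Thus the true and the imputed labels give two decompositions of almost the same distribution.

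That distribution is not a finite Gaussian mixture, so the identifiability results of section 2.1 do not apply. However, five curves from one Gaussian population can be rotated among themselves without changing their joint law, and this symmetry survives averaging over $\theta$. We show that the symmetry forces the two decompositions to agree.

### 3.2 Clustering as accurately as any classifier

To pass from $W$ to a permutation, we assume that the class $\mathcal P\subseteq\Theta$ satisfies one of the following conditions.

**(C1)** $K=2$.

**(C2)** $\rho_1=\cdots=\rho_K$ for all $\theta\in\mathcal P$.

**(C3)** There are $\Delta>0$ and Borel functions $T_{kl}(x)\in[0,1]$, computed from $n$ labelled curves, such that $\rho_k\ge\Delta$ and $E_\theta\int T_{kl}\,d(P_k-P_l)\ge\Delta$ for all $k\ne l$ and $\theta\in\mathcal P$.

Under (C1) or (C2) we put $\Delta=1$.

**Theorem 2.** *Assume that $\mathcal P$ satisfies (C1), (C2) or (C3). Let $N\ge128n$ and $\delta=C\Delta^{-2}(n/N)^c$.*

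*(i) For every prior concentrated on $\mathcal P$, the algorithm of section 2.2 satisfies $E R_N^\circ(\mathcal A,\theta)\le\inf_{\mathcal C}ER_n(\mathcal C,\theta)+\delta$.*

*(ii) If $\mathcal P$ is compact, then*
$$
\inf_{\mathcal A}\sup_{\theta\in\mathcal P}R_N^\circ(\mathcal A,\theta)\le\inf_{\mathcal C}\sup_{\theta\in\mathcal P}R_n(\mathcal C,\theta)+\delta.\tag{3.2}
$$

*(iii) If $\mathcal H=\mathbb R^d$ and all covariances in $\mathcal P$ are nonsingular, then for every classifier $\mathcal C$ there is an algorithm $\mathcal A$ such that*
$$
R_N^\circ(\mathcal A,\theta)\le R_n(\mathcal C,\theta)+\delta\quad\text{for all }\theta\in\mathcal P.\tag{3.3}
$$

*(iv) Conversely, for every $\mathcal A$ there is a $\mathcal C$ with $R_{N-1}(\mathcal C,\theta)\le R_N^\circ(\mathcal A,\theta)+CN^{-1/2}$ for all $\theta\in\Theta$.*

At any fixed additive tolerance, the two problems therefore need the same sample size up to a constant factor.

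A typical compact class has means in a compact set, covariance operators dominated by a fixed trace class operator, and proportions at least $\rho_0>0$. If some classifier has error at most $\rho_0/4$ throughout the class, then (C3) holds with $\Delta=\rho_0$, on taking $T_{kl}$ to be the probability that it predicts $k$. Hence such a class can be clustered asymptotically perfectly, uniformly in $\theta$, if and only if it can be so classified. No hierarchical structure is needed.

Part (iii) applies to curves through any $d$ linearly independent projections, provided that the covariance operators are strictly positive definite. The bound does not involve $d$, which may be far larger than $N$. Taking $\mathcal C$ to be an empirical risk minimiser gives the following result.

**Corollary 1.** *Let $K=2$, and let $\mathcal F$ be a countable class of rules on $\mathbb R^d$ with Vapnik–Chervonenkis dimension $V\ge1$. There is a clustering algorithm such that, for all $\theta\in\Theta$ with nonsingular covariances,*
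$$
R_N^\circ(\mathcal A,\theta)\le\inf_{f\in\mathcal F}\theta\{f(X)\ne Y\}+C(V/N)^c .
$$

For example, consider quadratic rules based on $s$ of $d$ time points, in the spirit of Delaigle et al. (2012). The best of them is matched without labels as soon as $N/(s^2+s\log d)\to\infty$. The means and covariances need not be sparse in any sense.

### 3.3 Lower bounds

**Theorem 3.** *(i) For each $K\ge2$ there are $C_1,c_1,c_2>0$ with the following property. For all small $\delta>0$ there is a class of two mixtures in $\mathbb R^2$, satisfying (C2), on which*
$$
\inf_{\mathcal A}\sup_\theta R_N^\circ(\mathcal A,\theta)\ge\inf_{\mathcal C}\sup_\theta R_n(\mathcal C,\theta)+c_2\delta,\qquad n=\lceil C_1\delta^{-2}\rceil,\quad N=\lfloor c_1\delta^{-2K}\rfloor .
$$
*Thus the exponent $c$ in Theorem 2 cannot exceed $1/(2K-2)$.*

*(ii) For $K=3$ there is a class of two mixtures on $\mathbb R$ on which*
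$$
\liminf_{N\to\infty}\inf_{\mathcal A}\sup_\theta R_N^\circ(\mathcal A,\theta)>\lim_{n\to\infty}\inf_{\mathcal C}\sup_\theta R_n(\mathcal C,\theta).
$$

## 4 Extensions

### 4.1 Arbitrary proportions

Theorem 3(ii) shows that conditions (C1)–(C3) cannot simply be dropped. By Theorem 1, however, all that is missing is a $K\times K$ matrix. Given $m$ further labelled curves, we choose $W\in\mathcal W$ to minimise the number of them misclassified by $\operatorname{argmax}_k\{W\hat\pi(x)\}_k$.

**Theorem 4.** *Without (C1)–(C3), parts (i)–(iii) of Theorem 2 hold with $\delta=C(n/N)^c+Cm^{-1/2}$, if $\mathcal A$ is replaced by a classifier using $N$ unlabelled and $m$ labelled curves, and $R_N^\circ$ by its error probability. In (i), this classifier is the one just described.*

### 4.2 Approximately Gaussian populations

Since the proof uses Gaussianity for only five curves at a time, it tolerates departures from the model that do not shrink with sample size.

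**Theorem 5.** *Let $\mathcal H=\mathbb R^d$. Suppose that $\mathcal P$ satisfies (C1), (C2) or (C3), but only that each $P_k$ has a Lebesgue density and is within $\epsilon_0$ of some Gaussian distribution in total variation. Then the conclusion of Theorem 2(iii) holds with $\delta=C\Delta^{-2}(n/N+\epsilon_0)^c$.*

## 5 Discussion

Our exponent $c$ comes from a Łojasiewicz inequality and is not explicit. Its best value is open, even for $K=2$. Because our bounds are additive, they do not reproduce the exponentially small errors known for particular well separated models.

The algorithms require posterior sampling or a minimax construction, and we make no claim about their computational cost. Davis et al. (2021) give evidence that, already for two populations with a common covariance, efficient clustering needs far more observations than classification. Our results show that, for Gaussian populations satisfying one of (C1)–(C3) and at fixed tolerance, any such gap that grows with dimension must be computational.

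## A Technical arguments

### A.1 Rotations of five curves

For a signed measure, $\|\cdot\|$ denotes the total mass of its variation. Let $\mathbb G$ be the group of orthogonal $5\times5$ matrices that fix $(1,\ldots,1)^\top$, with Haar probability $dg$. It acts as $O(4)$ on the three-dimensional sphere
$$
\mathbb S=\Big\{s\in\mathbb R^5:\sum_is_i=\sum_is_i^2=1\Big\},
$$
which contains the coordinate vectors $e_1,\ldots,e_5$. Let $\lambda$ be the uniform probability on $\mathbb S$.

For $x\in\mathcal H^5$ put $xs=\sum_is_ix_i$ and $xg=(x(ge_1),\ldots,x(ge_5))$. If $P$ is Gaussian, the product measure $P^5$ is invariant under $x\mapsto xg$, whatever the mean and covariance. This is the symmetry behind the characterisation of Kac (1939). For a Borel set $A\subseteq\mathcal H$, the function $\lambda_A(x)=\lambda\{s:xs\in A\}$ is invariant, and so
$$
P^5\{x_1\in A,\ \lambda_A(x)\le y\}=E\{\lambda_AI(\lambda_A\le y)\}\le y.\tag{A.1}
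$$

We represent $P$ by its independent standard normal principal component scores, and take gradients with respect to them. Part (i) of the next lemma is a stable analogue, for simplices, of Gleason's (1957) description of frame functions.

**Lemma 1.** *(i) If $f\in L_2(\lambda)$ and $q$ is its orthogonal projection on the polynomials of degree at most 2, then $\operatorname{var}_g\{\sum_if(ge_i)\}\ge\frac56\|f-q\|_2^2$.*

*(ii) If $P$ is Gaussian and $\bar G:\mathcal H^5\to[0,1]$ is invariant, then under $P^5$ the function $F(x_1)=E(\bar G\mid x_1)$ satisfies $E|\nabla F|^2\le C$.*

*Proof.* (i) Expand $f=\sum_jf_j$ in spherical harmonics. Seen from the centre of $\mathbb S$, the $e_i$ are at mutual angle $\alpha$, where $\cos\alpha=-1/4$. By the addition formula, the variance equals
$$
5\sum_{j\ge1}(1+4p_j)\|f_j\|_2^2,\qquad p_j=\frac{\sin\{(j+1)\alpha\}}{(j+1)\sin\alpha}.
$$
Here $p_1=p_2=-1/4$, $p_3=7/32$, and $4|p_j|\le16/(5\sqrt{15})<5/6$ for $j\ge4$.

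(ii) Let $F=\sum_jF_j$ be the Hermite expansion, and put $f=\sum_{j\le J}jF_j$ and $S=\sum_{j\le J}j\|F_j\|_2^2$. By invariance,
$$
S=E\{\bar Gf(x_1)\}=E\Big\{\bar G\int f(xs)\,\lambda(ds)\Big\}.
$$
The scores of $xs$ and $xs'$ have correlation $s^\top s'$. The Cauchy–Schwarz inequality and Mehler's formula give
$$
S^2\le\sum_{j\le J}j^2\|F_j\|_2^2\iint(s^\top s')^j\,\lambda(ds)\lambda(ds').
$$
Under $\lambda\otimes\lambda$, the variable $s^\top s'$ has a bounded density on $[-1,1]$, so the double integral is at most $C/j$. Hence $S\le C$ for all $J$. $\square$

We shall use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial of bounded degree, the supremum of its modulus on a ball in $\mathbb R^3$ is at most $Cy^{-C}$ times the supremum on any subset of relative volume $y$. The same holds on $\mathbb S$. To see this, project stereographically a hemisphere containing half of the subset, clear denominators, and use the equivalence of norms in finite dimension.

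**Lemma 2.** *Let $1\le J\le2K$, $0<\alpha\le1/2$ and $0<\xi\le1$. Let $q_1,\ldots,q_J$ be polynomials of degree at most 2 on $\mathbb S$, and let $\alpha\le|\kappa_j|\le1/\alpha$. Suppose that, on a set $\Omega$ with $\lambda(\Omega)\ge\alpha$, we have $e^{|q_j|}\le1/\alpha$ for all $j$ and $|\sum_j\kappa_je^{q_j}|\le\xi$. Then*
$$
\prod_{i<j}\operatorname{osc}(q_i-q_j)\le\alpha^{-C}\xi^c,
$$
*where $\operatorname{osc}$ is the oscillation on $\mathbb S$ and an empty product equals 1.*

*Proof.* Fix a pole of $\mathbb S$, and use projection on its tangent space as a chart. For real $\kappa_j'$ and quadratics $q_j'$ vanishing at the pole, the Taylor coefficients of $\sum_j\kappa_j'e^{q_j'}$ at the pole are polynomials in $(\kappa',q')$. By Hilbert's basis theorem, those of order at most some $p=p(J)$ generate the ideal of them all. Let $T$ be the sum of the squares of these generators.

If $T=0$, then $\sum_j\kappa_j'e^{q_j'}$ vanishes on $\mathbb S$, by analyticity. This forces $\kappa'=0$ unless two of the $q_j'$ coincide. Indeed, distinct $q_j'$ remain distinct on a generic great circle through the pole. There they are entire functions of the angle with nonconstant differences, and exponentials of such functions are linearly independent (Borel, 1897).

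Łojasiewicz's inequality states that if a polynomial $B$ vanishes on the real zeros of a polynomial $T$, then $|B(y)|^{C_1}\le C_2(1+|y|)^{C_2}|T(y)|$ for some $C_1,C_2$ (Bochnak et al., 1998, section 2.6). Hence
$$
\Big(|\kappa'|^2\prod_{i<j}\|q_i'-q_j'\|_2^2\Big)^{C_1}\le C_2(1+|\kappa'|+\|q'\|_2)^{C_2}\,T.\tag{A.2}
$$

Return now to the given $q_j$. By the Remez inequality, their coefficients are at most $\alpha^{-C}$. Put $r=\xi^{1/(p+1)}$. We may assume that $r$ is smaller than a large fixed power of $\alpha$, since otherwise the claim is trivial. By averaging, $\Omega$ has relative measure at least $\alpha$ in some cap of radius $r$. Rotate its centre $s_0$ to the pole, and put $q_j'=q_j-q_j(s_0)$ and $\kappa_j'=\kappa_je^{q_j(s_0)}$. Each $q_j$ varies by at most 1 on the cap, so $\alpha^2/e\le|\kappa_j'|\le e/\alpha^2$.

On the cap, the derivatives of order $p+1$ of $\sum_j\kappa_je^{q_j}$ are at most $\alpha^{-C}$. Its Taylor polynomial of degree $p$ is therefore at most $\alpha^{-C}\xi$ in modulus on the part of $\Omega$ in the cap. The Remez inequality, rescaled by $r$, bounds the Taylor coefficients by $\alpha^{-C}\xi r^{-p}=\alpha^{-C}r$. Substituting in (A.2) gives the result. $\square$

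### A.2 An identifiability result

Consider two members of $\Theta$, with populations $(\rho_k,P_k)$ indexed by $k\le K$ and by $K<k\le2K$, respectively. Let $u:\mathcal H\to(0,1]^{2K}$ be a Borel map with finite range. Write $t$ for a point of that range and $\mu_k$ for the law of $u$ under $P_k$. For $x\in\mathcal H^5$ put
$$
U_k(x)=\prod_{i=1}^5u_k(x_i),\qquad G_{kl}=\frac{U_l}{U_k+U_l}.
$$
Finally, let
$$
\Gamma=\min_w\sum_{k,l\le K}w_{kl}\|\mu_k-\mu_{K+l}\|,
$$
where $w$ ranges over nonnegative matrices with row sums $\rho_k$ and column sums $\rho_{K+l}$.

**Proposition 1.** *Let $0<\eta<1$, suppose that all $u_k\ge\eta^2$, and let $Q$ be a probability on the range of $u$. If, for all $k,l\le2K$,*
$$
\|\rho_k\mu_k-t_kQ\|\le\eta,\tag{A.3}
$$
$$
\rho_k^5\iint|G_{kl}(x)-G_{kl}(xg)|\,P_k^5(dx)\,dg\le\eta,\tag{A.4}
$$
$$
\Big\|\sum_{j\le K}\rho_j\mu_j-\sum_{j>K}\rho_j\mu_j\Big\|\le\eta,\tag{A.5}
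$$
*then $\Gamma\le C\eta^c$. Here $t_kQ$ is the measure with density $t_k$ with respect to $Q$.*

*Proof.* If not, there is a sequence of such configurations, indexed by $\nu$, with $\Gamma>\nu\eta^{1/\nu}$. We suppress the index. As $\Gamma\le2$, we have $\eta\to0$. Put $\tau=\min\{\Gamma/\nu,1/\log(1/\eta)\}$, so that $\tau\to0$. Call a sequence

- *negligible* if it is $O(\tau^j)$ for every $j$;
- *moderate* if it is $O(\tau^{-j})$ for some $j$;
- *substantial* if its reciprocal is moderate.

For functions on a set, these words refer to uniform bounds. Then $\eta$ is negligible, $\log(1/\eta)$ is moderate and $\Gamma$ is substantial. We shall show that $\Gamma$ is negligible, a contradiction.

A sequence that is not negligible is substantial along a subsequence, and we pass to subsequences without comment. Fixed positive powers and moderate multiples of negligible sequences are negligible. By Markov's inequality, a function with negligible $L_1$ norm is negligible outside a set of negligible probability.

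*Step 1: log ratios are nearly quadratic.* Let $\rho_k$ be substantial. Put $h=\log(u_l/u_k)$ and $H(x)=\sum_ih(x_i)$, so that $G_{kl}=\psi(H)$ with $\psi(y)=e^y/(1+e^y)$. Let $q_x$ be the projection of $h_x(s)=h(xs)$ on the quadratics on $\mathbb S$. We claim that, on any set of $x$ where $e^{|H|}$ is moderate, and apart from a subset of negligible $P_k^5$-probability,
$$
\|h_x-q_x\|_2\quad\text{and}\quad\max_i|h(x_i)-q_x(e_i)|\quad\text{are negligible.}\tag{A.6}
$$

By (A.4), we may assume that $\int|G_{kl}(x)-G_{kl}(xg)|\,dg$ is negligible. Both $G_{kl}(x)$ and $1-G_{kl}(x)$ are substantial, so $H(xg)-H(x)$ is negligible outside a negligible set of $g$. Since $|H|\le10\log(1/\eta)$ everywhere, $\operatorname{var}_gH(xg)$ is negligible. Lemma 1(i) gives the first half of (A.6).

Next, $q_{xg}(s)=q_x(gs)$. By invariance, the conditional mean of $\{h(x_i)-q_x(e_i)\}^2$, given $\|h_x-q_x\|_2^2$, equals $\|h_x-q_x\|_2^2$. This gives the second half.

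*Step 2: a ratio with an atom is constant.* Let $\rho_k$ and $\rho_l$ be substantial. Suppose that $e^{|z|}$ is moderate, that $\zeta$ is negligible, and that $A=\{|h-z|\le\zeta\}$ has substantial probability under both $P_k$ and $P_l$. We claim that $\|\mu_k-\mu_l\|$ is negligible.

Work under $P_k$. Take any substantial $\beta\in(0,1/2]$, and let $B=\{\beta\le|h-z|\le1\}$. Suppose that $P_k(B)$ is substantial. Then $A\times B\times A^3$ has substantial probability, and $e^{|H|}$ is moderate on it. By (A.1), this set contains an $x$ for which (A.6) holds and $\lambda_A(x)$ is substantial. Thus $q_x-z$ is negligible on a substantial part of $\mathbb S$, and hence on all of $\mathbb S$, by the Remez inequality. So $h(x_2)-z$ is negligible, which contradicts $x_2\in B$. We conclude that
$$
P_k(\beta\le|h-z|\le1)\ \text{ is negligible.}\tag{A.7}
$$

We now show that $h$ cannot jump across this gap. Put
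$$
\bar G(x)=\int G_{kl}(xg)\,dg,\qquad F(x_1)=E(\bar G\mid x_1),\qquad \Psi(y)=E\,\psi\Big\{y+\sum_{i=2}^5h(x_i)\Big\}.
$$
By (A.4), $E|F-\Psi(h)|$ is negligible. The function $\Psi$ is increasing. Restricting the expectation to $A^4$ shows that $\Psi'$ is substantial on $[z-1,z+1]$. We can therefore choose a smooth $\chi:\mathbb R\to[0,1]$, with moderate derivative, that equals 0 below $\Psi(z+0.6)$ and 1 above $\Psi(z+0.9)$.

By (A.7) with $\beta=1/2$, the event $\chi'(F)\ne0$ has negligible probability. The Gaussian inequality $E|f-Ef|\le(\pi/2)^{1/2}E|\nabla f|$ (Pisier, 1986) yields
$$
E|\chi(F)-E\chi(F)|\le C\sup|\chi'|\;P_k\{\chi'(F)\ne0\}^{1/2}\,(E|\nabla F|^2)^{1/2},
$$
which is negligible by Lemma 1(ii). Now $\chi(F)=0$ on all but a negligible part of $A$, and $A$ has substantial probability. Hence $E\chi(F)$ is negligible, and so is $P_k(h\ge z+1)$. The same argument applies to $P_k(h\le z-1)$.

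Taking $\beta=\tau^j$ in (A.7), for each $j$, we see that $\phi=\min(1,|h-z|)$ has negligible mean under $P_k$. By symmetry this also holds under $P_l$. Regard $\phi$ as a function of $t$, and note that $|t_l-e^zt_k|\le(t_l+e^zt_k)\phi(t)$. By (A.3), $\|\rho_l\mu_l-e^z\rho_k\mu_k\|$ is negligible. Comparing total masses and dividing by $\rho_l$ proves the claim.

*Step 3: a linear relation produces an atom.* Let $I$ be a nonempty set of indices. Suppose that $\rho_l$ and $|c_l|\le1$ are substantial for $l\in I$, and that $\|\sum_Ic_l\mu_l\|$ is negligible. We claim that $\|\mu_i-\mu_j\|$ is negligible for some distinct $i,j\in I$.

Put $\kappa_l=c_l/\rho_l$ and fix $k\in I$. By (A.3), $|\sum_I\kappa_lt_l|$ has negligible mean under $Q$, and hence under $\mu_k$. Also, $\rho_kP_k(u_k<\rho_k/4)\le\rho_k/4+\eta$. Cut $[\eta^2,1]^{2K}$ into a moderate number of boxes, in each of which every coordinate varies by a factor of at most 2. By the pigeonhole principle, there is a set $\mathcal E\subseteq\mathcal H$, determined by $u$ and with substantial $P_k$-probability, on which

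- $u$ lies in a single box;
- $u_k\ge\rho_k/4$;
- $\sum_I\kappa_lu_l$ is negligible.

Each $u_l$ is either negligible or substantial on $\mathcal E$. Let $S\ni k$ be the set of $l\in I$ of the second kind. Then $\sum_S\kappa_lu_l/u_k$ is negligible on $\mathcal E$.

Apply Step 1 on $\mathcal E^5$ for each $l\in S$, and call the resulting quadratics $q_{l,x}$. By (A.1), there is a subset of $\mathcal E^5$ with substantial probability on which $\lambda_{\mathcal E}(x)$ is substantial and (A.6) holds for all $l\in S$. For these $x$, the $q_{l,x}$ satisfy the hypotheses of Lemma 2 with $\alpha$ substantial and $\xi$ negligible. So $|S|\ge2$, and some $q_{i,x}-q_{j,x}$ with $i\ne j$ has negligible oscillation.

One pair $(i,j)$ serves for a substantial set of $x$. On that set, by (A.6), the values of $\log(u_i/u_j)$ at $x_1$ and $x_2$ differ negligibly. By Fubini's theorem we can fix $x_2\in\mathcal E$, giving a value $z$ with $e^{|z|}$ moderate, so that
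$$
\mathcal E\cap\{|\log(u_i/u_j)-z|\le\zeta\}
$$
has substantial $P_k$-probability for some negligible $\zeta$. This set is determined by $u$, and $u_i$ and $u_j$ are substantial on it. By (A.3), it has substantial probability under $P_i$ and $P_j$ too. Step 2 now proves the claim.

*Step 4: conclusion.* Group the $2K$ indices into classes, so that $\|\mu_k-\mu_l\|$ is negligible within classes and substantial between them. The imbalance of a class is the sum of its $\rho_k$ over $k\le K$ minus the sum over $k>K$.

A class with substantial imbalance has a member with substantial $\rho_k$. If such classes existed, then (A.5) and Step 3, applied to one such member from each, would show that two of them are negligibly far apart. So all imbalances are negligible. We can then choose $w$ to put all but negligible mass on pairs from the same class, and $\Gamma$ is negligible. $\square$

### A.3 Proof of Theorem 1

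Let $(\tilde X,\tilde Y)$ denote five further pairs drawn from $\theta$. Let $D$ be the conditional law of $\tilde X$ given $\mathcal X$, and $\Lambda$ that of $(\tilde X,\tilde Y)$ given $(\mathcal X,Y^a)$. Put
$$
\Lambda^\circ(dx,y)=\prod_{i=1}^5\pi_{y_i}(x_i)\,D(dx).
$$
The next lemma adapts the entropy argument, often called pinning, of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 3.** *The integers $a$ and $b$ can be chosen so that $E\|\Lambda-\Lambda^\circ\|\le CL^{-1/2}$.*

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy, and let $r(a,b)=\mathrm{Ent}(Y_0\mid X_0,X^b,Y^a)$. This lies in $[0,\log K]$ and is nonincreasing in each argument. By the chain rule and exchangeability, the expected Kullback–Leibler divergence of $\Lambda$ from $\Lambda^\circ$ is
$$
\mathrm{Ent}(Y^a\mid X^{b+M})-\mathrm{Ent}(Y^a\mid X^{b+M+5})+5r(a,b)-\mathrm{Ent}(\tilde Y\mid\tilde X,\mathcal X,Y^a),
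$$
and the last entropy is at least $5r(a+4,b+M+4)$.

Average over the $L$ values of $a$ and the $LM$ values of $b$, noting that $a+4\le M$. The sums telescope. The difference of the first two terms averages at most $5L^{-1}\log K$. The differences $r(a,b)-r(a+4,b)$ and $r(a+4,b)-r(a+4,b+M+4)$ average at most $4L^{-1}\log K$ and $2L^{-1}\log K$. Thus some $(a,b)$ gives expected divergence at most $35L^{-1}\log K$. Pinsker's inequality completes the proof. $\square$

Extend the draw in step 1 of the algorithm to a pair $(\theta',Y'^a)$, so that $(\theta,Y^a)$ and $(\theta',Y'^a)$ are independent and identically distributed given $\mathcal X$. We use the notation of section A.2 for $\theta$ and $\theta'$. The first $K$ coordinates of $u$ are those of $\pi$, rounded up to the grid, and the last $K$ are those of $\hat\pi$. Thus $u$ takes at most $J=\omega^{-2K}\le CL^{1/4}$ values. Let $Q$ and $Q'$ be the laws of $u$ under $P_\theta$ and $P_{\theta'}$.

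**Lemma 4.** *The left-hand sides of (A.3)–(A.5) have expectation at most $C\omega$. Moreover, if $k\le K$ and $T(x)\in[0,1]$ is computed from the first $a$ labelled curves, then*
$$
E\Big|\rho_k\int T\,dP_k-\int T\pi_k\,dP_\theta\Big|\le C\omega.\tag{A.8}
$$

*Proof.* For (A.5), replace $(Y^a,Y'^a)$ in the definition of $u$ by a fixed pair of label vectors. Then $u$ depends only on $X^b$. Let $\hat Q$ be the empirical law of $u(X_{b+1}),\ldots,u(X_{b+M})$. Apply Hoeffding's inequality given $(\theta,X^b)$, with a union bound over the $K^{2a}$ pairs and the $2^J$ subsets of the grid. This gives
$$
E\max\|\hat Q-Q\|\le C\{(a+J)/M\}^{1/2}\le C\omega,
$$
where the maximum is over the pairs. The same holds for $Q'$, because $(\theta',\mathcal X)$ has the law of $(\theta,\mathcal X)$. Hence $E\|Q-Q'\|\le C\omega$.

For (A.3), let $\mathcal B=(\mathcal X,Y^a,Y'^a)$. The map $u$ is determined by $\mathcal B$, and the law of $\theta$ given $\mathcal B$ is its law given $(\mathcal X,Y^a)$. For $k\le K$ put
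$$
v(t)=\rho_kP_k(u=t)-\int_{\{u=t\}}\pi_k\,dP_\theta .
$$
Then $E\{\sum_tv(t)^2\mid\mathcal B\}=\int\Phi\,d\Lambda$, where
$$
\Phi(x,y)=I\{u(x_1)=u(x_2)\}\prod_{i=1}^2\{I(y_i=k)-\pi_k(x_i)\}.
$$
Since $|\Phi|\le1$ and $\int\Phi\,d\Lambda^\circ=0$, Lemma 3 and the Cauchy–Schwarz inequality give $E\sum_t|v(t)|\le C(JL^{-1/2})^{1/2}\le C\omega$. Rounding adds at most $\omega$. For $k>K$, exchange the two draws and use the bound on $\|Q-Q'\|$. Replacing the first indicator in $\Phi$ by $T(x_1)T(x_2)$ proves (A.8).

For (A.4), let $\Lambda_k=E(\rho_k^5P_k^5\mid\mathcal B)$, which is an invariant measure on $\mathcal H^5$. For $k\le K$ it is the part of $\Lambda$ where all five labels equal $k$. By Lemma 3 and symmetry,
$$
E\|\Lambda_k-U_kD\|\le C\omega\qquad(k\le2K).\tag{A.9}
$$
The measure $D$ is the same for both draws, since it depends only on $\mathcal X$.

Let $G^*=d\Lambda_l/d(\Lambda_k+\Lambda_l)$. For each $g$ we have $G^*(xg)=G^*(x)$ almost everywhere. As $(1-G_{kl})U_l=G_{kl}U_k$,
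$$
\int|G^*-G_{kl}|\,d(\Lambda_k+\Lambda_l)=\|(1-G_{kl})\Lambda_l-G_{kl}\Lambda_k\|\le\|\Lambda_l-U_lD\|+\|\Lambda_k-U_kD\|.
$$
Given $\mathcal B$, the conditional mean of the left-hand side of (A.4) is at most twice this quantity. $\square$

By Markov's inequality, the hypotheses of Proposition 1 hold with $\eta=\omega^{1/2}$, except with probability $C\omega^{1/2}$. Since $\Gamma\le2$ always, the variable
$$
Z=\Gamma+\sum_{k\le2K}\|\rho_k\mu_k-t_kQ\|+\omega
$$
satisfies $EZ\le CL^{-c}$. Let $w$ attain $\Gamma$, and put $W_{kl}=w_{kl}/\rho_{K+l}$. Then $W\in\mathcal W$, and the triangle inequality gives
$$
\sum_{k\le K}\int\Big|t_k-\sum_lW_{kl}t_{K+l}\Big|\,dQ\le Z.\tag{A.10}
$$
Undoing the rounding of $\pi$ costs at most $K\omega$, and (3.1) follows.

### A.4 Proof of Theorem 2 and Corollary 1

*Part (i).* Let $R^*=1-\int\max_k\pi_k\,dP_\theta$. Then $ER^*$ is the Bayes error given $(X^b,Y^a)$, and so $ER^*\le\inf_{\mathcal C}ER_n(\mathcal C,\theta)$. A rule $f$ that is a function of $u$ has success probability $\sum_k\rho_k\mu_k(f=k)$ under $\theta$. Its error therefore satisfies
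$$
\operatorname{err}(f)\le R^*+Z+\int\Big(\max_{k\le K}t_k-t_{f(t)}\Big)\,dQ.\tag{A.11}
$$

The rule $\varphi\circ\hat\pi$ is built from at most $N/L$ curves, and the others are independent of it given $\theta$. By the choice of $\varphi$, it suffices to exhibit one function of $\hat\pi$, possibly randomised, whose expected error after the best permutation is at most $ER^*+C\Delta^{-2}L^{-c}$.

Choose $\epsilon=L^{-c}$, with $c$ so small that $EZ\le C\epsilon^2$ and $\omega\le\epsilon^2$. We may restrict attention to the event $Z\le\epsilon$. Say that the draws *match within $y$* if, for some permutation $\sigma$,
$$
\sum_k\int|t_{\sigma(k)}-t_{K+k}|\,dQ\le y.
$$
In that case, by (A.11), the rule $\sigma(\operatorname{argmax}_k\hat\pi_k)$ has error at most $R^*+Z+y$. If $w$ has mass at most $y$ off the graph of a permutation, then the draws match within $Z+2y$.

Under (C2), Birkhoff's theorem on doubly stochastic matrices lets us take $w$ to be supported on a permutation. The draws then match within $\epsilon$.

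Under (C3), we may assume that $\epsilon\le\Delta^2/20$, since otherwise the bound is trivial. Average $T_{kl}$ over $L$ disjoint training samples among the first $a$ pairs, and call the average $T$. By Chebyshev's inequality, $\int T\,d(P_k-P_l)\ge\Delta/2$ except with probability $4/(L\Delta^2)$. Except with probability $C\epsilon$, the discrepancies in (A.8) are at most $\epsilon$. On the remaining event,
$$
\frac\Delta2\le\int\Big|\frac{t_k}{\rho_k}-\frac{t_l}{\rho_l}\Big|\,dQ+\frac{4\epsilon}\Delta\le\|\mu_k-\mu_l\|+\frac{5\epsilon}\Delta .
$$
So $\mu_1,\ldots,\mu_K$ are at least $\Delta/4$ apart.

Call $(k,l)$ close if $\|\mu_k-\mu_{K+l}\|<\Delta/8$. Each column contains at most one close pair. The other pairs have total $w$-mass at most $8\epsilon/\Delta<\Delta$, so each row contains at least one close pair. The close pairs thus form the graph of a permutation, and the draws match within $C\epsilon/\Delta$.

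Under (C1), put $y=\epsilon^{1/2}$. Use the rule that chooses cluster 1 when $\hat\pi_1>1/2+\xi$, where $\xi$ is uniform on $[0,y^{1/2}]$. Suppose first that no row or column of $w$ has both entries at least $y$. Then the draws match within $Cy$. The rule selects a component of $\hat\pi$ within $2y^{1/2}+2\omega$ of the larger one, so by (A.11) its permuted error is at most $R^*+Cy^{1/2}$.

Otherwise, $\Gamma\le y^2$ implies that $\|\mu_3-\mu_4\|\le y$ or $\|\mu_1-\mu_2\|\le y$. In either case $\|\rho_k\mu_k-\rho_kQ\|\le Cy$ for all four indices, so $\int|t_k-\rho_k|\,dQ\le Cy$. Averaging over $\xi$, the rule differs from the constant rule given by $I(\rho_3>1/2+\xi)$ with probability at most $Cy^{1/2}$. After the best permutation, a constant rule has error $\min(\rho_1,\rho_2)\le R^*+Cy$. This proves (i).

*Part (ii).* An algorithm is a Borel map from $\mathcal H^N$ to the probability vectors on $\{1,\ldots,K\}^N$. If the map is continuous, then its risk is continuous in $\theta$. For each prior, continuous algorithms are dense in $L_1$ of the marginal law of the data, so they approach the Bayes risk. The priors on $\mathcal P$ form a compact convex set. The average risk is affine in the algorithm and in the prior, and continuous in the prior. By the minimax theorem (Fan, 1953), the minimax clustering risk is at most the supremum of the Bayes clustering risks. Now apply (i), and bound each Bayes classification risk by the minimax one.

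*Part (iii).* The algorithms form a convex weak-$*$ compact subset of $L_\infty$ with respect to Lebesgue measure on $\mathbb R^{dN}$. Each risk is weak-$*$ continuous, since the data have densities. By (i) and the minimax theorem, for each finite subset of $\mathcal P$ some algorithm satisfies (3.3) on that subset. Compactness gives one that satisfies it on all of $\mathcal P$.

*Part (iv).* Run $\mathcal A$ on the training curves and the new curve, in random order. Choose the permutation that makes fewest errors on the first $\lfloor N/2\rfloor$ training curves, and apply it to the cluster of the new curve. The $N$ pairs $(\hat Y_i,Y_i)$ are exchangeable. Given their empirical distribution, the error rate of each permutation on either half is therefore within $CN^{-1/2}$, in mean, of its overall rate. There are $K!$ permutations, and the new curve is exchangeable with the rest of the second half. The claim follows.

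*Corollary 1.* Empirical risk minimisation over $\mathcal F$ has expected excess error at most $C(V/n)^{1/2}$, by the uniform deviation bound for Vapnik–Chervonenkis classes (Devroye and Lugosi, 2001). Apply (iii) with $n=\lceil(VN)^{1/2}\rceil$. If $N<128n$ the bound is trivial.

### A.5 Proof of Theorem 3

Let $p_k^\theta(x)$ be the conditional probability of label $k$ under $\theta$, and let $B(\theta)$ be the Bayes error. Put
$$
\mathrm{reg}_\theta=\min_\sigma\frac1N\sum_i\Big\{\max_kp_k^\theta(X_i)-p^\theta_{\sigma(\hat Y_i)}(X_i)\Big\}.
$$
Given the observations, the labels are independent of each other and of the output. Hence
$$
R_N^\circ(\mathcal A,\theta)\ge B(\theta)+E_\theta\,\mathrm{reg}_\theta-CN^{-1/2}.\tag{A.12}
$$

*Part (i).* Identify $\mathbb R^2$ with $\mathbb C$. For $j=0,1$, let $\theta_j$ have equal proportions, identity covariances and means $\delta\exp\{\mathrm i\pi(2k+j)/K\}$. The two Bayes errors are equal.

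The two regular polygons have the same moments of order less than $K$. By the Hermite expansion, the two mixture densities relative to $N(0,I)$ are at squared $L_2$ distance $O(\delta^{2K})$. Both are at least $e^{-\delta^2/2}$, by Jensen's inequality. So the $\chi^2$ divergence is $O(\delta^{2K})$. For small $c_1$, the two laws of $X^N$ therefore share a common part of mass at least $1/2$.

The Bayes regions are sectors that do not depend on $\delta$. Sector 1 of $\theta_0$ overlaps two sectors of $\theta_1$, and we fix a closed disc in the interior of each overlap. Given permutations $\sigma_0$ and $\sigma_1$, there is one of these discs on which no cluster label is optimal for both parameters. Each observation in that disc contributes at least $c\delta/N$ to the sum of the two regrets. With probability tending to one under both laws, each disc contains a fixed positive fraction of the sample. Hence
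$$
E_{\theta_0}\mathrm{reg}_{\theta_0}+E_{\theta_1}\mathrm{reg}_{\theta_1}\ge c\delta .
$$
As $N^{-1/2}=o(\delta)$, (A.12) shows that the minimax clustering risk exceeds the Bayes error by at least $c\delta$.

With $n$ labelled observations, the likelihood ratio test selects the wrong parameter with probability at most $\exp(-cn\delta^2)$. Using the wrong Bayes rule costs at most $C\delta$. Taking $C_1$ large proves (i).

*Part (ii).* Let $\theta_0$ have populations $N(-1,1)$, $N(-1,1)$ and $N(1,1)$, in proportions $1/4$, $1/4$ and $1/2$. Let $\theta_1$ be its reflection in the origin. They have the same mixture distribution and the same Bayes error. Labelled data distinguish them consistently, so the minimax classification risk tends to that error.

Label 3 is optimal under $\theta_0$ for $x>-\frac12\log2$, and under $\theta_1$ for $x<\frac12\log2$. If $\sigma_0^{-1}(3)\ne\sigma_1^{-1}(3)$, no cluster label is optimal for both on $[-0.1,0.1]$. If $\sigma_0^{-1}(3)=\sigma_1^{-1}(3)$, none is optimal for both on $[1,2]$. The sum of the expected regrets is therefore bounded away from zero for large $N$, and (A.12) applies.

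### A.6 Proofs of Theorems 4 and 5

By (A.10) and (A.11), some $W\in\mathcal W$ makes the error of $\operatorname{argmax}_k(W\hat\pi)_k$ at most $R^*+2Z$. Break ties by the smallest index. The loss of such a rule at a given point is determined by the signs of $K(K-1)/2$ linear functions of $W$. The loss class therefore has Vapnik–Chervonenkis dimension bounded in terms of $K$, and empirical minimisation adds at most $Cm^{-1/2}$ to the expected error. This proves part (i) of Theorem 4. The other parts follow by the minimax arguments of section A.4, with action space $\{1,\ldots,K\}$.

For Theorem 5, only finitely supported priors are needed. Choose a Gaussian $\gamma_k$ within $\epsilon_0$ of each $P_k$, and take
$$
L=\big\lfloor\min[\{N/(4n)\}^{1/5},1/\epsilon_0]\big\rfloor .
$$
We may assume that $L\ge2$. Then $\epsilon_0\le C\omega$, and still $b+M\le N/L$.

Lemma 3, and the bounds for (A.3), (A.5) and (A.8), did not use Gaussianity. Replacing each $P_k$ by $\gamma_k$ changes the left-hand sides of (A.3), (A.5) and (A.9) by $O(\epsilon_0)$, and makes $\Lambda_k$ invariant. The proof of Lemma 4 then bounds the left-hand side of (A.4) for the $\gamma_k$, so Proposition 1 applies to them. Returning to the $P_k$ changes $\Gamma$ by $O(\epsilon_0)$. Thus $EZ\le CL^{-c}$ as before, and the proofs of parts (i) and (iii) in section A.4 apply unchanged.
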